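# The Residual in the Noise: Exact Flow Matching Performs a Khmaladze Rotation in Smooth Latent-Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Goodness-of-fit tests on the noise of a flow matching model can flag out-of-distribution (OOD) inputs from a single sample. Their false positive rate is controlled on average over the training distribution, but this says nothing about a particular kind of image, or about power. We address both questions for the exact flow as the number of pixels grows. The data are a mixture of bounded, weakly dependent fields with additive Gaussian noise, smoothly indexed by finitely many latent parameters that are identified by moments of order at most $k$. We prove that the encoder eliminates these parameters by a rotation, namely parallel transport of the score space across noise levels. Every sufficiently smooth noise statistic that is orthogonal to an explicit space of polynomials of degree at most $k$ equals a rotated residual of the input, up to a polynomially small error. Such statistics are asymptotically distribution-free at a fixed latent value and have explicit Gaussian shifts under local alternatives. For $k\le2$, we derive the limiting Type II error of the Signal in the Noise test, provided that the mean and norm of the noise are redrawn.

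## 1 Introduction

The images in a dataset differ in pose, lighting, texture and other latent factors. An OOD detector should respond when no value of these factors explains an input. Likelihood-based detectors tend instead to respond to the factors themselves, most visibly to image complexity [2, 3].

Bomatter, Geary and Gouk [1] proposed Signal in the Noise (SITN), which encodes an image with a flow matching model and tests whether the result is white Gaussian noise. They observed good power and no complexity bias. Their Type I guarantee, however, is an average over the training distribution, and any calibrated score has such a guarantee. Their Type II analysis concerns one family of alternatives, designed so that the noise is a rescaled Gaussian.

Conservation of probability mass cannot close this gap. It says that the noise is Gaussian *after averaging* over the latent factors. At a fixed latent value we face a goodness-of-fit problem with nuisance parameters. Estimating those parameters and encoding with the fitted model generally changes the null law of a test [5]. Khmaladze [6, 7] repaired this defect by transformations constructed from the scores of a known parametric family.

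We show that flow matching carries out such a transformation without being given the family. At each noise level, its velocity fits the latent parameters to the current image. The space of scores turns as the noise level changes, and the repeated fitting transports the residual along with it, without changing its norm.

Our contributions, for the exact flow and the model of Section 3.1, are the following.

- We identify the effect of the encoder on a large class of test statistics as an explicit rotation (Theorem 1).
- We deduce that these statistics are asymptotically distribution-free at a fixed latent value, and we compute their local power. In saturated models, defined below, they approach the efficient score test (Theorem 2).
- When means and covariances identify the latent parameters, we obtain the limiting Type II error of a standardised SITN test and show that its false positive rate does not depend on those parameters (Corollary 3).

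## 2 Related Work

**Single-Sample OOD Detection.** No single-sample test has power against all alternatives [4], so a theory of power needs a model of the data. We use a mixture over latent parameters because it gives complexity bias a precise meaning: dependence of the false positive rate on those parameters.

**Goodness of Fit with Nuisance Parameters.** Durbin [5] showed that efficient estimation projects the empirical process off the score space. Khmaladze restored a distribution-free limit, first by a martingale transform [6] and later by a unitary map between score spaces [7]. The latter is the closest antecedent of our result. The rotation that arises here is Kato's adiabatic transport [8]. Both notions are classical. Our contribution is to prove that the flow matching ODE realises them, including for dependent and non-stationary data.

**Flows in High Dimension.** Work on speciation studies the small signal-to-noise ratios at which a trajectory commits to a class [9–11]. Aranguri et al. [10] derive limiting ODEs for two-mode data, and Achilli et al. [11] allow classes with equal means. The connection between likelihoods and moments in this regime is developed in [12]. We study what happens to the residual around a continuously varying class. This depends on the whole range of noise levels.

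## 3 Methods

### 3.1 Data Model

Let $\pi$ be a prior on a compact box $\Theta\subset\mathbb R^p$. For each dimension $D$ and each $\theta'\in\Theta$, we are given a law for a clean image $A\in[-B,B]^D$. Let $P_{\theta'}$ be the law of $X=A+G$, where $G\sim\gamma=\mathcal N(0,I)$ is independent of $A$. The unit noise variance is only a choice of scale. The training distribution is
$$P_{\rm ID}=\int P_{\theta'}\,\pi(d\theta').$$

Fix an interior point $\theta$ near which $\pi$ has a positive Lipschitz density. Limits are taken as $D\to\infty$. The objects $B,p,\pi,\theta$ and all constants $c,C$ are independent of $D$.

For a tensor $Q$, let $\|Q\|_*$ be the largest sum of absolute entries obtained by fixing one index, in any position, and summing over the others. For vectors this is the supremum norm. For matrices it dominates the operator norm. Put
$$\Lambda(\theta',r,\xi)=\log \mathbb E_{\theta'}\exp(\xi\cdot A-r|A|^2/2),\qquad r\in[0,1],\ \xi\in\mathbb R^D .$$

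**(A1) Smoothness and weak dependence.** The function $\Lambda$ is smooth. For every derivative $\partial$ in $(\theta',r)$, including order zero, and every $j\ge1$,
$$\|\partial\nabla_\xi^j\Lambda\|_*\le C_{\partial,j},\qquad |\partial\Lambda(\theta',r,0)|\le C_\partial D .$$

**(A2) Identification by $k$ moments.** For every $\theta'\in\operatorname{supp}\pi$, there are $j\le k$ and a symmetric $j$-tensor $Q$ with $\|Q\|_*\le1$ such that
$$\big|\mathbb E_{\theta'}\langle Q,A^{\otimes j}\rangle-\mathbb E_{\theta}\langle Q,A^{\otimes j}\rangle\big|\ge cD|\theta'-\theta| .$$

Assumption (A1) asks for summable cumulants under external fields. It holds for independent patches of bounded size whose log-densities have uniformly bounded parameter derivatives. By the standard cluster expansion [13], it also holds for smoothly parametrised Gibbs fields on bounded-degree graphs with sufficiently weak interactions. It is preserved by adding a mean image whose pixels are uniformly smooth in $\theta'$. Assumption (A2) with $k=1$ says that the mean image moves with the latent parameter. Larger $k$ allows parameters that affect only the texture.

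### 3.2 The Encoder

Flow matching [14] uses the interpolant $X_t=(1-t)G'+tX$, with independent $G'\sim\gamma$, and the velocity $\mathbb E[X-G'\mid X_t]$. Divide the state by $\tau=\sqrt{t^2+(1-t)^2}$ and use $\lambda=t/\tau\in[0,1]$ as time. The interpolant then has the law of $\lambda A+G$, and Gaussian conditioning turns the ODE into
$$\dot y_\lambda=m(\lambda,y_\lambda),\qquad m(\lambda,y)=\mathbb E[A\mid \lambda A+G=y].\tag{1}$$
The expectation is taken under the mixture. The noise of an input $X=y_1$ is $Z=\phi^{-1}(X)=y_0$.

Let $m_{\theta'}$ be the velocity of the single component $\theta'$, and let $P_{\theta',\lambda}$ be the law of $\lambda A+G$ under that component. Write $T_\lambda$ for the flow of $m_\theta$ from time $0$ to time $\lambda$. It maps $\gamma$ to $P_{\theta,\lambda}$. The *oracle noise*
$$W=T_1^{-1}(X)$$
is exactly Gaussian when $X\sim P_\theta$, but computing it requires $\theta$.

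### 3.3 The Rotation

Let $H$ be the space of centred functions in $L^2(\gamma)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2(\gamma)$ inner product and norm. In oracle coordinates, the log-likelihood ratio and the difference of velocities are
$$L(\theta',\lambda,w)=\log\frac{dP_{\theta',\lambda}}{dP_{\theta,\lambda}}(T_\lambda w),\qquad U(\theta',\lambda,w)=\nabla T_\lambda(w)^{-1}(m_{\theta'}-m_\theta)(\lambda,T_\lambda w).$$

The normalised score is $S_\lambda=D^{-1/2}\partial_{\theta'}L|_{\theta'=\theta}$. We also regard it as the map $x\mapsto x\cdot S_\lambda$ from $\mathbb R^p$ to $H$. Let $\Pi_\lambda$ be the orthogonal projection onto its range. Although $S_0=0$, these projections extend smoothly to $\lambda=0$ (Lemma A.3). Define
$$\dot R_\lambda=(\dot\Pi_\lambda\Pi_\lambda-\Pi_\lambda\dot\Pi_\lambda)R_\lambda,\qquad R_1=I,\qquad R=R_0.\tag{2}$$
Each $R_\lambda$ is orthogonal and satisfies $R_\lambda\Pi_1=\Pi_\lambda R_\lambda$ [8]. The rotation does not depend on the prior.

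### 3.4 Test Statistics

**Regularity.** A sequence of $C^2$ statistics $F=F_D\in H$ is *regular* if $\|F\|\le C$ and
$$|\nabla F|\le N^C,\qquad \|\nabla^2F\|_{\rm op}\le D^{-1/2}N^C$$
for some $1$-Lipschitz function $N\ge2$ with $\mathbb E_\gamma N\le C\log D$. Regular statistics form a vector space. They include centred and normalised sample moments, autocorrelations at fixed lags, and moments of the periodogram. For these, take $N$ to be $2$ plus the largest modulus of a pixel or of a unitary Fourier coefficient.

**Transversality.** Write $\operatorname{div}_\gamma V=w\cdot V-\operatorname{div}V$, so that $\langle F,\operatorname{div}_\gamma V\rangle=\mathbb E_\gamma[\nabla F\cdot V]$. The *moment space* is
$$\mathcal M=\operatorname{span}\{\operatorname{div}_\gamma\,\partial_\lambda^jU(\theta',0,\cdot):\ 0\le j<k,\ \theta'\in\operatorname{supp}\pi\}.$$
We call $F$ *transversal* if $F\perp\mathcal M$.

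Let $a_{\theta'}$ and $\Sigma_{\theta'}$ be the mean and covariance of $A$. For $k=1$, the space $\mathcal M$ is spanned by the functions $(a_{\theta'}-a_\theta)\cdot z$. For $k=2$, one adds the centred quadratic forms $z^\top(\Sigma_{\theta'}-\Sigma_\theta)z$. In general, $\mathcal M$ consists of polynomials of degree at most $k$. A statistic orthogonal to all such polynomials is therefore transversal in every model, and can be chosen without knowing the family.

## 4 Results

We assume (A1) and (A2) throughout. Proofs are in the appendices.

### 4.1 The Noise Is a Rotated Residual

**Theorem 1.** *Let $X\sim P_\theta$, and let $Z=\phi^{-1}(X)$ be its noise under the exact flow for $P_{\rm ID}$. Then $\mathbb E|Z-W|\le C\log D$, and every regular transversal statistic $F$ satisfies*
$$F(Z)=(R^{-1}F)(W)+O_P\big(D^{-1/(20k)}\big).$$
*Moreover, $R^{-1}F$ is orthogonal to the scores $S_1$ of the data model.*

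The vectors $Z$ and $W$ have length about $\sqrt D$, so they are very close. Their difference is nevertheless large enough to change a test statistic at leading order. The theorem identifies this change.

### 4.2 Conditional Validity and Local Power

A *local alternative in direction $h$*, where $h$ is regular, is a sequence $P_{\rm OOD}$ such that, under $P_\theta$,
$$\log\frac{dP_{\rm OOD}}{dP_\theta}(X)=h(W)-\tfrac12\|h\|^2+o_P(1).$$
For example, embed the model in a larger family satisfying (A1) and move an additional parameter by order $D^{-1/2}$.

Put $h^\perp=(I-\Pi_1)h$. This is the part of the perturbation that no change of $\theta$ can imitate. The statistic $h^\perp(W)$ is the efficient score on which Neyman's optimal $C(\alpha)$ test is based [15].

Call the model *saturated* if $\mathcal M$ has an orthonormal basis of exactly $p$ regular statistics. One example is $k=1$ with mean images in a $p$-dimensional affine space. Another is i.i.d. pixels with $p=k$.

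**Theorem 2.** *Consider a local alternative in direction $h$, allowing $h=0$.*

*(i) If $F_1,\dots,F_n$ are regular and transversal, the bounded-Lipschitz distance between the law of $(F_i(Z))_{i\le n}$ and*
$$\mathcal N\Big(\big(\langle F_i,Rh^\perp\rangle\big)_i,\ \big(\langle F_i,F_j\rangle\big)_{i,j}\Big)$$
*tends to zero.*

*(ii) If the model is saturated, then for every $\varepsilon>0$ there is a regular transversal $F$ with $\|R^{-1}F-h^\perp\|\le\varepsilon$.*

For $h=0$, part (i) says that these statistics have their white-noise law at the fixed latent value $\theta$. Together with Theorem 1, part (ii) says that a statistic of the noise approximates the efficient score to any prescribed accuracy. Like the efficient score, this statistic depends on $\theta$ and $h$.

### 4.3 Type II Error of SITN

SITN combines the Anderson–Darling statistic $S_{\rm AD}$ with the coefficient of variation $S_{\rm CV}$ of the periodogram. It rejects when the larger of their null quantiles is too high. We assume exact calibration at level $\alpha\in(0,1)$, and a pixel grid with a fixed number of axes.

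Let $\ell_j$ be the orthonormal Legendre polynomials on $[0,1]$, and let $\Phi$ be the normal CDF. Then [16]
$$S_{\rm AD}=\sum_{j\ge1}\frac{F_j^2}{j(j+1)},\qquad F_j(z)=D^{-1/2}\sum_i\ell_j(\Phi(z_i)).$$
With $I_\omega=|\hat z_\omega|^2$ for the unitary Fourier transform, set
$$F_0(z)=(8D)^{-1/2}\sum_{\omega\ne-\omega}(I_\omega^2-4I_\omega+2).$$
Let $F_j^\circ$ be $F_j$ minus its projection onto polynomials of degree at most two.

We standardise the noise by redrawing its mean $\bar Z$ and its centred norm:
$$Z'=\frac{g}{\sqrt D}\mathbf 1+\chi\,\frac{Z-\bar Z\mathbf 1}{|Z-\bar Z\mathbf 1|}.$$
Here $g\sim\mathcal N(0,1)$ and $\chi\sim\chi_{D-1}$ are independent of each other and of $X$. Under $P_{\rm ID}$ we still have $Z'\sim\gamma$, so the calibration is unchanged.

**Corollary 3.** *Suppose that the assumptions hold with $k\le2$ at $\pi$-almost every $\theta$. For each $\theta$, choose measurably a local alternative in direction $h$, and put $d_j=\langle F_j^\circ,Rh^\perp\rangle$. The Type II error at $\theta$ of SITN applied to $Z'$ is*
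$$\Phi\big(\Phi^{-1}(\sqrt{1-\alpha})-d_0\big)\;\Pr\Big(\sum_{j\ge1}\frac{(\eta_j+d_j)^2}{j(j+1)}\le q\Big)+o(1),$$
*where the remainder tends to zero in $\pi$-probability. The $\eta_j$ are independent standard normals, and $q$ is the $\sqrt{1-\alpha}$ quantile of the sum when all $d_j=0$. In particular,*
$$\int\big|P_\theta(\text{reject})-\alpha\big|\,\pi(d\theta)\to0 .$$

### 4.4 Examples

**The Rotation Is Nontrivial.** Take independent pixels $A_i=\pm1$ with mean $\theta'\in[-\frac12,\frac12]$, and let $\theta=0$. The flow $T_\lambda$ acts coordinatewise, and $S_\lambda=D^{-1/2}\sum_i\tanh(\lambda T_\lambda(w_i))$. The range of $\Pi_0$ is spanned by $\sum_iw_i$. Since $\tanh$ is bounded, the ranges of $\Pi_1$ and $\Pi_0$ meet at a nonzero angle that does not depend on $D$.

**Transversality Cannot Be Dropped.** Take $A=\theta'\mathbf 1$ with $\Theta=[0,1]$. The flow moves only the sample mean, and does so monotonically. Hence $\sqrt D\,\bar Z\to\Phi^{-1}(\pi[0,\theta])$ under $P_\theta$. This statistic spans $\mathcal M$, and its conditional limit is a point mass that depends on $\theta$. This is the reason for standardising the noise in Corollary 3.

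## 5 Discussion and Conclusions

An exact flow matching model of a smooth mixture solves a composite goodness-of-fit problem. Outside the moment space, regular noise statistics are calibrated separately at each latent value, and their response to a small perturbation is determined by the rotation (2). This gives a mechanism for the absence of complexity bias reported in [1]. It also shows that any remaining bias of a regular statistic enters through its component in the moment space.

The results concern the population flow, a fixed number of latent parameters, weak dependence and local alternatives. They do not cover the error of a trained network, and they do not describe the statistics inside $\mathcal M$. We have not optimised the exponent in Theorem 1.

## Appendix A: Proof of Theorem 1

We use the following published results.

- **Mismatched estimation [17].** For two laws of $A$, with velocities $m,m'$ and noised laws $P_\lambda,P'_\lambda$,
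$${\rm KL}(P_\lambda\|P'_\lambda)=\int_0^\lambda s\,\mathbb E_{P_s}|m-m'|^2\,ds.\tag{3}$$
- **Talagrand's inequality [18].** $\mathcal W_2(\nu,\gamma)^2\le2\,{\rm KL}(\nu\|\gamma)$, where $\mathcal W_2$ is the Wasserstein distance.
- **Gaussian Poincaré inequalities [19].** For $q\ge2$,
$$\|f-\mathbb E_\gamma f\|_{L^q}\le C\sqrt q\,\|\nabla f\|_{L^q}.\tag{4}$$

Write
$$\delta=\theta'-\theta,\qquad u=\sqrt D\,\delta,\qquad v_\lambda=D^{-1/2}\partial_{\theta'}U|_{\theta'=\theta},\qquad K=-\mathbb E_\gamma L={\rm KL}(P_{\theta,\lambda}\|P_{\theta',\lambda}).$$
Let $\mathcal I_\lambda=S_\lambda^*S_\lambda$ be the normalised Fisher information. Gradients are taken in $w$ unless indicated otherwise.

### A.1 Deterministic Estimates

**Lemma A.1.** *The following hold uniformly in $\theta',\lambda,w$.*

*(i) The flow of every component and its inverse are $C$-Lipschitz.*

*(ii) We have $|\nabla L|\le C\lambda|U|$. For every derivative $\partial$ in $\theta'$, including order zero,*
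$$|\partial U|+|\nabla\partial L|\le C\sqrt D,\qquad \|\nabla\partial U\|_{\rm op}+\|\nabla^2\partial L\|_{\rm op}\le C,\qquad \mathbb E_\gamma|\partial L|\le CD.$$

*(iii) For every $j\ge0$, $\|\partial_\lambda^jU\|\le C\sqrt D|\delta|$ and $\|\partial_\lambda^jS_\lambda\|\le C$. At $\lambda=0$, $\partial_\lambda^jU$ is a polynomial in $w$ of degree at most $j$.*

*(iv) $\dot S_\lambda=\operatorname{div}_\gamma v_\lambda$.*

*Proof.* Call a tensor field of order at least one, depending on $\xi\in\mathbb R^D$ and finitely many parameters, *tame* if it and each of its derivatives have $\|\cdot\|_*$ bounded independently of $D$. By (A1), $\nabla_\xi\Lambda$ is tame.

The norm $\|\cdot\|_*$ is submultiplicative under contraction of one index, provided that a free index remains. By the chain rule, tameness is therefore preserved by such contractions and by substitutions $\xi\mapsto s\xi+x(\xi)$ with $x$ tame and $s\in[0,1]$.

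We have $m_{\theta'}(\lambda,y)=\nabla_\xi\Lambda(\theta',\lambda^2,\lambda y)$. Put $\xi=\lambda w$. Then $T_{s\lambda}(w)=w+\lambda x_s$ for $s\in[0,1]$, where
$$\partial_sx_s=\nabla_\xi\Lambda(\theta,\lambda^2s^2,s\xi+\lambda^2s\,x_s),\qquad x_0=0 .$$
Each derivative of $x_s$ in $(\lambda,\xi)$ solves a linear equation with a bounded coefficient and a forcing term built from lower derivatives. Induction and Grönwall's inequality show that $x_s$ is tame.

The Jacobian $J_s=\nabla T_{s\lambda}$ solves $\partial_sJ_s=\lambda^2s\,\nabla_\xi^2\Lambda\,J_s$. The same argument shows that $J_s$ and $J_s^{-1}$ are tame. This applies to every component and proves (i).

It follows that $U$ and $\nabla L=\lambda J_1^\top J_1U$ are tame functions of $(\theta',\lambda,\xi)$, evaluated at $\xi=\lambda w$. This gives the pointwise bounds in (ii). The last bound in (ii) follows from $|\partial\Lambda(\theta',r,\xi)|\le C(D+\|\xi\|_1)$. All derivatives of $L$ and $U$ are polynomially bounded in $D$ and $|w|$, and $L$ grows at most linearly in $w$. We may therefore differentiate under Gaussian integrals. In particular, $\mathbb E_\gamma e^L=1$ gives $\mathbb E_\gamma S_\lambda=0$.

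Derivatives in $\lambda$ contract tame tensors with copies of $w$. For a tensor $Q$ of order $j+1$, the Cauchy–Schwarz and arithmetic–geometric mean inequalities give
$$|Q[w,\dots,w]|^2\le\|Q\|_*^2\sum_i|w_i|^{2j}.\tag{5}$$
Since $U$ vanishes at $\theta'=\theta$, this proves the claims about $U$ in (iii). It also bounds $\|\nabla\partial_\lambda^jS_\lambda\|$, and (4) then gives the claim about $S_\lambda$.

In oracle coordinates, the flow of component $\theta'$ has velocity $U$ and density $e^L$ with respect to $\gamma$. Its continuity equation is $\partial_\lambda e^L=\operatorname{div}_\gamma(e^LU)$. Differentiating in $\theta'$ at $\theta$ proves (iv). ∎

The next lemma controls the degeneration of the likelihood as $\lambda\to0$.

**Lemma A.2.** *For $\theta'\in\operatorname{supp}\pi$, $x\in\mathbb R^p$ and $0<\lambda\le1$,*
$$K=\tfrac12D\|S_\lambda\delta\|^2+O(D|\delta|^3),\tag{6}$$
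$$K\ge cD\lambda^{2k}|\delta|^2,\qquad\|S_\lambda x\|\ge c\lambda^k|x|,\tag{7}$$
$$\lambda\|U\|\le C\sqrt K,\qquad\lambda\|\dot S_\lambda x\|\le C\|S_\lambda x\|.\tag{8}$$

*Proof.* Differentiating $\mathbb E_\gamma e^L=1$ twice identifies the Hessian of $K$ at $\theta$ as $D\mathcal I_\lambda$. Taylor's theorem and Lemma A.1(ii) give (6).

Take $Q$ from (A2), and let $f(y)=\mathbb E\langle Q,(y+\mathrm iG')^{\otimes j}\rangle$ be the associated Hermite polynomial. Then
$$\mathbb E f(\lambda A+G)=\lambda^j\,\mathbb E\langle Q,A^{\otimes j}\rangle .$$
By (5), $|\nabla f(y)|^2\le C\sum_i(1+|y_i|^{2j-2})$. Integrating $\nabla f$ along the segments of an optimal coupling therefore gives
$$c\lambda^jD|\delta|\le C\sqrt D\;\mathcal W_2(P_{\theta,\lambda},P_{\theta',\lambda}).$$
The measure $P_{\theta',\lambda}$ is a Lipschitz image of $\gamma$, so Talagrand's inequality bounds this distance by $C\sqrt K$. This proves the first part of (7). Letting $\delta\to0$ proves the second.

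For a smooth function $b$ on $[0,\lambda]$ with values in a Hilbert space,
$$\|b(\lambda)\|+\lambda\|b'(\lambda)\|\le C\Big(\lambda^{-2}\int_0^\lambda s\|b(s)\|^2ds\Big)^{1/2}+C\lambda^k\sup\|b^{(k)}\|.\tag{9}$$
For polynomials of degree below $k$, this follows from scaling and equivalence of norms, applied coordinatewise and summed in squares. Taylor's theorem gives the general case.

Apply (9) to $b=U$. By (3), the first term on the right is at most $C\sqrt K/\lambda$. The second is at most $C\lambda^k\sqrt D|\delta|\le C\sqrt K$.

Next apply (9) to $b(s)=S_sx$. By (3) and (6), $\|S_sx\|$ is nondecreasing in $s$. Together with (7), this bounds both terms on the right by $C\|S_\lambda x\|$. ∎

**Lemma A.3.** *For each $D$, the projections $\Pi_\lambda$ extend smoothly to $[0,1]$. If $F\perp\mathcal M$ and $\|F\|\le C$, then*
$$|\langle F,\dot S_\lambda x\rangle|\le C\lambda^k|x|,\qquad\|\Pi_\lambda F\|\le C\lambda,\qquad\|R_\lambda^{-1}(I-\Pi_\lambda)F-R^{-1}F\|\le C\lambda.\tag{10}$$

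*Proof.* The exterior product of the $p$ components of $S_\lambda$ is smooth in $\lambda$. By (7), it vanishes to finite order at $0$. Its normalisation therefore extends smoothly, and $\Pi_\lambda$ is a bounded quadratic function of this unit $p$-vector.

By Lemma A.1(iv), the Taylor coefficients of $\dot S_\lambda x$ at $0$ of order below $k$ lie in $\mathcal M$. This gives the first bound. Since $S_0=0$, integration and (7) give
$$|\langle F,S_\lambda x\rangle|\le C\lambda^{k+1}|x|\le C\lambda\|S_\lambda x\|,$$
which is the second bound. In particular, $\Pi_0F=0$.

By (2), the derivative of $R_\lambda^{-1}(I-\Pi_\lambda)F$ is $-R_\lambda^{-1}(I-\Pi_\lambda)\dot\Pi_\lambda\Pi_\lambda F$. Write $\Pi_\lambda F=S_\lambda x$. Differentiating $\Pi_\lambda S_\lambda=S_\lambda$ gives $\dot\Pi_\lambda S_\lambda=(I-\Pi_\lambda)\dot S_\lambda$. The derivative therefore has norm at most
$$\|\dot S_\lambda x\|\le C\|\Pi_\lambda F\|/\lambda\le C.$$
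Integration proves the third bound. ∎

### A.2 Estimates along the Trajectory

Let $X\sim P_\theta$, let $y_\lambda$ solve (1) with $y_1=X$, and put $w_\lambda=T_\lambda^{-1}y_\lambda$. Then $w_1=W$, $w_0=Z$, and
$$\dot w_\lambda=\mathbb E_{\rm post}\,U(\theta',\lambda,w_\lambda),\tag{11}$$
where the posterior is proportional to $e^{L(\theta',\lambda,w_\lambda)}\pi(d\theta')$.

**Lemma A.4.** $\mathbb E\sup_\lambda|w_\lambda-W|\le C\log D$.

*Proof.* The Jacobian of $m(\lambda,\cdot)$ is $\lambda$ times a covariance matrix, so this field is monotone. Put $\Delta_\lambda=(m-m_\theta)(\lambda,T_\lambda W)$ and $e_\lambda=|y_\lambda-T_\lambda W|$. Then $\frac{d}{d\lambda}e_\lambda^2\ge-2e_\lambda|\Delta_\lambda|$ and $e_1=0$. Hence $\sup e_\lambda\le\int_0^1|\Delta_\lambda|\,d\lambda$.

The interval $[0,D^{-1/2}]$ contributes at most $2B$. By Cauchy–Schwarz and (3), the expected contribution of the remaining interval is at most $({\rm KL}(P_\theta\|P_{\rm ID})\log D)^{1/2}$.

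The ball $|\delta|\le D^{-1/2}$ has prior mass at least $cD^{-p/2}$, and $K\le C$ on it by (6). Restricting the mixture to this ball and using convexity gives ${\rm KL}(P_\theta\|P_{\rm ID})\le C\log D$. Lemma A.1(i) completes the proof. ∎

From now on, $a\lesssim b$ and $a=\tilde O(b)$ mean $|a|\le(\log D)^Cb$ for large $D$. Fix a regular $F$.

**Lemma A.5.** *With probability tending to one, the following hold simultaneously for all $\theta'\in\operatorname{supp}\pi$, all $\lambda,s\in[0,1]$ and all $w$ with $|w-W|\le\log^2D$:*

*(a) $|L+K|\lesssim1+\sqrt K$;*

*(b) $|S_\lambda(w)|\lesssim1$ and $L+K=u\cdot S_\lambda(w)+\tilde O(|u|^2/\sqrt D)$;*

*(c) $|\nabla F\cdot U-\mathbb E_\gamma[\nabla F\cdot U]|\lesssim1$ and $|\nabla F|\lesssim1$;*

*(d) $|\nabla f\cdot v_\lambda-\langle f,\dot S_\lambda\rangle|\lesssim D^{-1/2}$, where $f$ is $F$ or a component of $S_s$.*

*Proof.* Take $q=\log D$ in (4). By Markov's inequality, any fixed function $b$ satisfies
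$$|b(W)-\mathbb E_\gamma b|\lesssim\|\nabla b\|_{L^q}$$
outside an event whose probability is any prescribed negative power of $D$. A union bound makes this simultaneous on a polynomially fine net of parameters. The polynomial derivative bounds extend it to all parameters, with an additional error $D^{-1}$. To pass from $W$ to $w$, we integrate $\nabla b$ along a segment. It therefore suffices to bound the relevant gradients both in $L^q$ and on the ball around $W$.

The function $|U|$ is $C$-Lipschitz, so $|U|\lesssim1+\|U\|$ in both senses. By (8), $|\nabla L|\le C\lambda|U|\lesssim1+\sqrt K$. This proves (a).

The first two $\theta'$-derivatives of $L+K$ are centred and have gradients at most $C\sqrt D$. They are thus $\tilde O(\sqrt D)$ on all of $\Theta$, and Taylor's theorem proves (b).

The envelope of $F$ satisfies $N\lesssim1$ in both senses, with any fixed multiple of $q$ in place of $q$. The gradient of $\nabla F\cdot U$ is bounded by
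$$\|\nabla^2F\|_{\rm op}|U|+|\nabla F|\,\|\nabla U\|_{\rm op}\lesssim1,$$
which proves (c).

In the same way, the gradient of $\nabla f\cdot v_\lambda$ is $\tilde O(D^{-1/2})$. Its mean is $\langle f,\dot S_\lambda\rangle$ by Lemma A.1(iv). This proves (d). ∎

By Lemma A.4, these estimates hold along the entire trajectory $w_\lambda$ with probability tending to one. We work on that event and set
$$\lambda_0=D^{-1/(18k)},\qquad\rho=\lambda_0^{-2k}=D^{1/9}.$$
Note that $\rho^4/\sqrt D=D^{-1/18}\le\lambda_0$.

**Lemma A.6.** *For $0<\lambda\le1$, we have $\mathbb E_{\rm post}|u|^2\lesssim\lambda^{-2k}$. For $\lambda\ge\lambda_0$,*
$$\mathbb E_{\rm post}\,u=\mathcal I_\lambda^{-1}S_\lambda(w_\lambda)+\tilde O(\rho^4/\sqrt D).$$

*Proof.* By (a), $L\le-K/2+\tilde O(1)$. On the ball $|u|\le1$, which has prior mass at least $cD^{-p/2}$, we have $L=\tilde O(1)$. For a large enough constant $C'$, the set $\{K>(\log D)^{C'}\}$ therefore has posterior mass at most $D^{-2}$. Outside this set, (7) gives $|u|\lesssim\lambda^{-k}$. Since always $|u|\le C\sqrt D$, the first claim follows.

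For $\lambda\ge\lambda_0$, compare the posterior of $u$ with $\mathcal N(\mathcal I_\lambda^{-1}S_\lambda(w_\lambda),\mathcal I_\lambda^{-1})$. This Gaussian has mean $\tilde O(\rho)$ and covariance at most $C\rho I$. For large $C''$, conditioning either law on $|u|\le\rho(\log D)^{C''}$ changes its mean by $O(D^{-1})$. On this ball, (b) and (6) give
$$L=u\cdot S_\lambda(w_\lambda)-\tfrac12u^\top\mathcal I_\lambda u+\tilde O(\rho^3/\sqrt D),$$
and the prior density is constant up to a relative error $\tilde O(\rho/\sqrt D)$. The two conditioned densities thus have ratio $1+\tilde O(\rho^3/\sqrt D)$. Multiplying this error by the radius proves the second claim. ∎

### A.3 Completion of the Proof

*Proof of Theorem 1.* The distance bound is contained in Lemma A.4. Orthogonality follows from $\Pi_1R^{-1}F=R^{-1}\Pi_0F=0$. For the expansion, we treat the two sides of $\lambda_0$ separately.

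**High noise.** By transversality, the first $k$ Taylor coefficients of $\lambda\mapsto\mathbb E_\gamma[\nabla F\cdot U]$ vanish at $0$. Lemma A.1(iii) gives $|\mathbb E_\gamma[\nabla F\cdot U]|\lesssim\lambda^k|u|$. By (11), (c) and Lemma A.6,
$$\Big|\frac d{d\lambda}F(w_\lambda)\Big|\lesssim1+\lambda^k\,\mathbb E_{\rm post}|u|\lesssim1 .$$
Hence $F(Z)=F(w_{\lambda_0})+\tilde O(\lambda_0)$.

**Removing the score component.** Write $\Pi_{\lambda_0}F=S_{\lambda_0}x$. Its norm is at most $C\lambda_0$ by (10). If $x\ne0$, take $u=x/\|S_{\lambda_0}x\|$. Then $|u|\le C\sqrt\rho$ by (7), and $K\le1$ by (6). Comparing (a) with (b) gives $|u\cdot S_{\lambda_0}(w_{\lambda_0})|\lesssim1$. Thus $(\Pi_{\lambda_0}F)(w_{\lambda_0})=\tilde O(\lambda_0)$. Setting
$$f_\lambda=R_\lambda R_{\lambda_0}^{-1}(I-\Pi_{\lambda_0})F,$$
we obtain $F(Z)=f_{\lambda_0}(w_{\lambda_0})+\tilde O(\lambda_0)$.

**The conserved quantity.** We show that $f_\lambda(w_\lambda)$ is almost constant on $[\lambda_0,1]$. We have $S_\lambda^*f_\lambda=0$, so (2) places $\dot f_\lambda$ in the range of $S_\lambda$. Differentiating the orthogonality relation then gives
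$$\dot f_\lambda=-S_\lambda\mathcal I_\lambda^{-1}\beta_\lambda,\qquad\beta_\lambda=\dot S_\lambda^*f_\lambda,\qquad|\beta_\lambda|\le C.\tag{12}$$
Therefore $f_\lambda-F$ is a deterministic combination of scores whose coefficients have total mass at most $C\rho$. By (c), (d) and Lemma A.1(ii), along the trajectory,
$$|\nabla f_\lambda|\lesssim\rho,\qquad\nabla f_\lambda\cdot v_\lambda=\beta_\lambda+\tilde O(\rho/\sqrt D).$$

Taylor's theorem gives $U=v_\lambda u+O(|u|^2/\sqrt D)$. Combining these estimates with (11) and Lemma A.6,
$$\nabla f_\lambda(w_\lambda)\cdot\dot w_\lambda=\beta_\lambda^\top\mathcal I_\lambda^{-1}S_\lambda(w_\lambda)+\tilde O(\rho^4/\sqrt D).$$
By (12), the leading term is exactly $-\dot f_\lambda(w_\lambda)$. Thus $\frac d{d\lambda}f_\lambda(w_\lambda)=\tilde O(\lambda_0)$, and
$$F(Z)=f_1(W)+\tilde O(\lambda_0).$$
Finally, $\|f_1-R^{-1}F\|\le C\lambda_0$ by (10). Since $W\sim\gamma$, Chebyshev's inequality completes the proof. ∎

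## Appendix B: Proof of Theorem 2

We use the second-order Poincaré inequality [20]. For a centred $C^2$ function $f$ with variance $\sigma^2>0$,
$$d_{\rm TV}\big(f(W),\mathcal N(0,\sigma^2)\big)\le 2\sqrt5\,\sigma^{-2}\big(\mathbb E|\nabla f|^4\big)^{1/4}\big(\mathbb E\|\nabla^2f\|_{\rm op}^4\big)^{1/4}.$$

*Proof of (i).* For each $F_i$, take the function $f_1$ from Appendix A.3. Any fixed linear combination of these functions and $h$ has gradient $\tilde O(\rho)$ and Hessian $\tilde O(\rho/\sqrt D)$ in $L^4$. The product of these bounds tends to zero.

Pass to a subsequence on which all covariances converge. By the inequality above, the Cramér–Wold device and Theorem 1, the vector $(F_1(Z),\dots,F_n(Z),h(W))$ has a centred Gaussian limit under $P_\theta$. Its covariances are the limits of
$$\langle R^{-1}F_i,R^{-1}F_j\rangle=\langle F_i,F_j\rangle,\qquad\langle R^{-1}F_i,h\rangle=\langle F_i,Rh^\perp\rangle .$$
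Le Cam's first lemma gives contiguity of $P_{\rm OOD}$ to $P_\theta$, and his third lemma gives the stated shift [21, Chapter 6]. Every subsequence has a further subsequence of this kind, which proves (i). ∎

*Proof of (ii).* Let $\Pi_{\mathcal M}$ project onto $\mathcal M$. By (10), $\|\Pi_\lambda(I-\Pi_{\mathcal M})\|_{\rm op}\le C\lambda$. The two projections have the same finite rank, so also $\|\Pi_{\mathcal M}(I-\Pi_\lambda)\|_{\rm op}\le C\lambda$.

Put $f_\lambda=R_\lambda h^\perp$. Then $\|\Pi_{\mathcal M}f_\lambda\|\le C\lambda$, and $f_\lambda$ satisfies (12). Split $f_\lambda$ into its components in $\mathcal M^\perp$ and $\mathcal M$. By (10), (7) and (8),
$$|\langle\dot f_\lambda,S_\lambda x\rangle|=|\langle f_\lambda,\dot S_\lambda x\rangle|\le C\lambda^k|x|+C\lambda\|\dot S_\lambda x\|\le C\|S_\lambda x\|.$$
Since $\dot f_\lambda$ lies in the range of $S_\lambda$, we get $\|\dot f_\lambda\|\le C$.

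Consequently $F=(I-\Pi_{\mathcal M})f_\lambda$ is transversal and satisfies $\|F-Rh^\perp\|\le C\lambda$. For fixed $\lambda>0$, it is a bounded combination of $h$, the scores and the basis of $\mathcal M$, so it is regular. Choose $\lambda\le\varepsilon/C$. ∎

## Appendix C: Proof of Corollary 3

**The statistics.** Under $\gamma$, the $F_j$ with $j\ge1$ are orthonormal. For $\omega\ne-\omega$, the variables $I_\omega$ are standard exponential and are independent apart from the relation $I_\omega=I_{-\omega}$. The Laguerre polynomial $I_\omega^2-4I_\omega+2$ has variance $4$ and lies in the fourth Wiener chaos. Hence $F_0^\circ=F_0$ and $\|F_0\|\to1$.

A pixel and a Fourier coefficient have correlation $O(D^{-1/2})$. Each pair of summands of $F_0$ and $F_j$ therefore has covariance $O(D^{-2})$, so $\langle F_0,F_j\rangle=O(D^{-1})$. All the $F_j^\circ$ are regular, and they are transversal because $k\le2$.

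**Standardisation.** Fix $\theta$ and work under $P_\theta$. By contiguity, the $o_P(1)$ errors carry over to the alternative. Theorem 1 implies that, with probability tending to one,
$$Z'-Z=(b_1\mathbf 1+b_2Z)/\sqrt D,\qquad b_1,b_2=\tilde O(1).$$
The variables $\nabla F_j^\circ(W)\cdot\mathbf 1/\sqrt D$ and $\nabla F_j^\circ(W)\cdot W/\sqrt D$ are centred, because $F_j^\circ$ is orthogonal to quadratic polynomials. By (4), their standard deviations are $\tilde O(D^{-1/2})$. Taylor expansion around $W$ now gives $F_j^\circ(Z')=F_j^\circ(Z)+o_P(1)$.

The remaining part $(F_j-F_j^\circ)(Z')$ is a linear combination of $g$ and $(g^2+\chi^2-D)/\sqrt{2D}$. These variables are independent of $X$ and restore exactly the covariance removed by the projection. By Theorem 2, every finite collection of the $F_j(Z')$ is asymptotically distributed as $(\eta_j+d_j)$.

Since $S_{\rm CV}^2+1=D\sum_\omega I_\omega^2/(\sum_\omega I_\omega)^2$ and $|Z'|^2=D+O_P(\sqrt D)$, expanding the ratio gives
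$$\sqrt{D/8}\,\big(S_{\rm CV}(Z')^2-1\big)=F_0(Z')+o_P(1).$$
The boundedly many frequencies with $\omega=-\omega$ are absorbed in the error.

**Truncation.** Under $P_{\rm ID}$, we have $Z'\sim\gamma$. The terms of $S_{\rm AD}(Z')$ with $j>J$ therefore have total expectation $1/(J+1)$.

The $\pi$-mixture of the alternatives is contiguous to $P_{\rm ID}$. Indeed, if the $P_{\rm ID}$-probabilities of some events tend to zero, then every subsequence has a further subsequence along which their $P_\theta$-probabilities tend to zero for almost every $\theta$. Contiguity at each $\theta$ and dominated convergence then apply. It follows that the tail of $S_{\rm AD}$ is negligible under the alternatives, in $\pi$-probability, as first $D\to\infty$ and then $J\to\infty$.

The tail of the limiting series is also negligible, since $|d_j|\le\|h\|$ for $j\ge1$. Its CDF is Lipschitz uniformly in the shifts, because the sum of its first two terms has a uniformly bounded density. Hence the truncation may be removed in the acceptance probability.

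**Calibration.** When $h=0$, the two statistics have independent continuous limits that do not depend on $\theta$. The SITN thresholds therefore converge to their $\sqrt{1-\alpha}$ quantiles. Under the alternative, the limits remain independent, and their acceptance probabilities multiply to give the stated formula. For $h=0$ this product equals $1-\alpha$, and bounded convergence gives the final claim. ∎
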